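# The critical weakness parameter of branch greedy algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We attach a critical parameter $\tau_*\in[0,1]$ to each semi-normalized bounded Markushevich basis of a real Banach space. If the basis is not quasi-greedy, then every bounded branch greedy algorithm has weakness parameter $\tau<\tau_*$ and constant at least $\tau_*/(\tau_*-\tau)$. This bound is sharp. The Haar system of $L_1[0,1]$ obtained by dividing intervals in the ratio $p:q$, where $p\le q$, is branch quasi-greedy exactly for $\tau<p/q$. For the classical Haar system and each $\tau\in(0,1)$ we construct a branch greedy algorithm which is uniformly bounded but does not converge. On the other hand, every system admits a bounded and convergent algorithm when $\tau<\tau_*^2$.

*Keywords:* Greedy approximation; Weak thresholding; Branch quasi-greedy basis; Haar system

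**Contents.** 1. Introduction. 2. Branches and cuts. 3. The critical parameter. 4. Biased Haar systems. 5. Divergence. 6. Convergence.

## 1. Introduction

Let $(e_i)$ be a semi-normalized Markushevich basis of a real Banach space $X$, with bounded biorthogonal functionals $(e_i^*)$. Thresholding approximates $x\in X$ by retaining its largest coefficients. Following Konyagin and Temlyakov [8], the system is called *quasi-greedy* (QG) if these approximants are bounded by a fixed multiple of $\|x\|$. By a theorem of Wojtaszczyk [10], this happens exactly when they converge for every $x$.

In *weak* thresholding with parameter $\tau\in(0,1)$, one may select any coefficient whose modulus is at least $\tau$ times the largest remaining one. For a QG system all such selections converge [9]. The Haar basis of $L_1[0,1]$ is not QG [6], but Gogyan [7] found, for each $\tau$, a selection rule which is bounded and convergent. The multivariate case was treated in [4].

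Dilworth, Kutzarova, Schlumprecht and Wojtaszczyk [5] introduced a general class of such rules, the *branch greedy algorithms*. They called a system *branch quasi-greedy*, or $BQG(\tau)$, if one of these algorithms is uniformly bounded. They proved that boundedness and convergence of an algorithm are equivalent under an additional hypothesis, and gave a convergent algorithm which is unbounded. They also showed that the branch versions of the greedy and almost greedy properties coincide with the original ones. Berasategui and Lassalle [3] did the same for the semi-greedy property. In particular, none of these three properties depends on $\tau$. We show that the BQG property does, and we determine the limits of several results in [5].

Section 2 defines a critical parameter $\tau_*$ and collects the tools. In Section 3 we prove that if a system is $BQG(\tau)$ with constant $K$ but is not QG, then

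$$\tau<\tau_*\qquad\text{and}\qquad K\ge\frac{\tau_*}{\tau_*-\tau}\ge\frac1{1-\tau}.$$

For each value of $\tau_*\in(0,1]$ and each $\varepsilon>0$, a single basis attains the first bound for $K$ within $\varepsilon$ for all $\tau<\tau_*$. We also consider [5, Proposition 4.4], which deduces QG from $BQG(\tau)$ and a partial unconditionality condition on coefficients with moduli in $[1,\tau^{-2}]$. The optimal range turns out to be $[1,\tau^{-1}]$.

In Section 4 we show that every positive value of $\tau_*$ occurs for a Haar system in $L_1[0,1]$. If intervals are divided in the ratio $p:q$, with $p\le q$, then the system is $BQG(\tau)$ if and only if $\tau<p/q$. For $p/q\le\tau<1$ there is a function for which every weak thresholding selection is unbounded.

The last two sections concern Wojtaszczyk's theorem. In Section 5 we construct a bounded algorithm for the classical Haar system which does not converge. Thus neither implication of the theorem holds for individual algorithms. Section 6 shows that the theorem does hold for systems if the parameter may change: every $BQG(\tau)$ system has a bounded and convergent algorithm with parameter $\tau^2$. We do not know whether this change of parameter is necessary.

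## 2. Branches and cuts

The assumptions on $(e_i)$ made at the start of the Introduction remain in force. Write $x_i=e_i^*(x)$. Then $(x_i)\in c_0$, and we put $\|x\|_\infty=\max_i|x_i|$. This notation refers to the coefficients even when $x$ is a function. The coordinate projection onto a finite or cofinite set $A$ is denoted by $P_A$. For $x\ne0$, let $m(x)$ be the least index with $|x_i|=\|x\|_\infty$, and call

$$\mathcal A^\tau(x)=\{i:\ |x_i|\ge\tau\|x\|_\infty\}$$

the *window* of $x$. A branch greedy algorithm with parameter $\tau$ in the sense of [5], or a *$\tau$-algorithm* for short, is a map $G:X\setminus\{0\}\to\mathbb N$ such that:

- (a) $G(x)\in\mathcal A^\tau(x)$;
- (b) $G$ is invariant under multiplication by nonzero scalars;
- (c) $G(x)$ depends only on the projection of $x$ onto its window.

The *residuals* of $x$ are obtained by repeatedly deleting the coefficient selected by $G$. The *approximants* are the differences between $x$ and its residuals. The algorithm is *bounded* with constant $K$ if all approximants of every $x$ have norm at most $K\|x\|$. It is *convergent* if the residuals of every $x$ tend to zero. Note that a $\sigma$-algorithm is a $\tau$-algorithm whenever $\tau<\sigma$.

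Our lower bounds apply to more general selections. A *$\tau$-branch* of $x$ is an enumeration $(i_n)$ of $\operatorname{supp}x$ with $|x_{i_n}|\ge\tau|x_{i_k}|$ whenever $n<k$. Its *partial sums* are the vectors $\sum_{n\le N}x_{i_n}e_{i_n}$.

**Definition 2.1.** For $0<\tau<1$, let $\kappa(\tau)\in[1,\infty]$ be the least $K$ such that every finitely supported $x$ has a $\tau$-branch whose partial sums have norm at most $K\|x\|$. The *critical parameter* of the system is

$$\tau_*=\sup\{\tau\in(0,1):\ \kappa(\tau)<\infty\},\qquad \sup\emptyset=0 .$$

The function $\kappa$ is nondecreasing, and $\kappa(\tau)\le K$ if the system is $BQG(\tau)$ with constant $K$. A QG system has $\tau_*=1$.

A *$(\tau,t)$-cut* of $x$, where $0<\tau\le1$ and $t>0$, is a set $S$ with

$$\{i:|x_i|>t\}\subseteq S\subseteq\{i:|x_i|>\tau t\}.$$

The *cost* of a finite set $S$ is

$$c(S)=\inf\{\|y\|:\ \operatorname{supp}y=S,\ |y_i|\ge1\text{ for }i\in S\}.$$

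**Lemma 2.2.** *Suppose that $K=\kappa(\tau)<\infty$. For each $x\in X$ and $t>0$ there is a $(\tau,t)$-cut $S$ of $x$ with*

$$\|P_Sx\|\le K\|x\|,\qquad c(S)\le \frac{K\|x\|}{\tau t}.$$

*Proof.* The first estimate implies the second. If $x$ is finitely supported, take a branch as in Definition 2.1 and let $S$ be its shortest initial segment containing $\{i:|x_i|>t\}$.

In general, $x$ is a limit of finitely supported vectors which agree with $x$ on the finite set $\{i:|x_i|>\tau t/2\}$. Eventually these vectors have the same $(\tau,t)$-cuts as $x$ and the same projections onto them. There are finitely many cuts, so we may pass to the limit. $\square$

The next lemma shows that a set of small cost gives a good projection for every vector with small coefficients. The device of forcing a selection by adding a large vector is familiar from [8] and [5, Theorem 5.2].

**Lemma 2.3.** *Suppose that $K=\kappa(\tau)<\infty$. If $E$ belongs to the algebra generated by finite sets $S_1,\dots,S_n$, then*

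$$\|P_Ex\|\le C\Big(\|x\|+\|x\|_\infty\max_j c(S_j)\Big)\qquad(x\in X),$$

*where $C$ depends only on $K$, $\tau$ and $n$.*

*Proof.* First consider one finite set $S$. Let $y$ be as in the definition of $c(S)$, let $T=\|x\|_\infty>0$, and put $w=x+(3T/\tau)y$. Then $|w_i|>T/\tau$ on $S$ and $|w_i|\le T$ elsewhere. So $S$ is the only $(\tau,T/\tau)$-cut of $w$, and $\|P_Sw\|\le K\|w\|$. Taking the infimum over $y$ gives

$$\|P_Sx\|\le K\|x\|+\frac{3(K+1)}{\tau}\,c(S)\|x\|_\infty .$$

Now $P_E$ is a sum of at most $2^n$ products of $n$ factors, each of the form $P_{S_j}$ or $I-P_{S_j}$. These factors do not increase $\|\cdot\|_\infty$, so the estimate can be iterated. $\square$

We finish with a gliding hump argument of the kind used in [10] and [5, Theorem 3.7].

**Proposition 2.4.** *Let $0<\tau<1$.*

*(i) If every $x\in X$ has a $\tau$-branch with bounded partial sums, then $\kappa(\tau)<\infty$.*

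*(ii) If some $\tau$-algorithm is convergent, then the system is $BQG(\tau)$.*

*Proof.* (i) We claim that there is a finite set $A$ such that a uniform bound as in Definition 2.1 holds for the finitely supported vectors vanishing on $A$. Otherwise, by homogeneity, we can choose vectors $x^k$ with disjoint finite supports such that

$$\|x^k\|\le2^{-k},\qquad \|x^{k+1}\|_\infty<\tau\min_{i\in\operatorname{supp}x^k}|x^k_i|,$$

and every $\tau$-branch of $x^k$ has a partial sum of norm at least $k$. A $\tau$-branch of $\sum_kx^k$ passes through $\tau$-branches of $x^1,x^2,\dots$ in turn. It is therefore unbounded, which proves the claim.

Given a finitely supported $x$, take a good branch of $x-P_Ax$. At each step, select $m(r)$ if the current residual $r$ of $x$ has $m(r)\in A$. Otherwise select the next term of that branch. This gives a $\tau$-branch of $x$. Its partial sums differ from those of the original branch by vectors $P_Bx$ with $B\subseteq A$. Hence $\kappa(\tau)<\infty$.

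(ii) Let $G$ be convergent. By (a)–(c), the same construction shows that $G$ is bounded on the finitely supported vectors vanishing on some finite set $A$. Put $G'(r)=m(r)$ if $m(r)\in A$, and $G'(r)=G(r-P_Ar)$ otherwise. Then $G'$ is a $\tau$-algorithm which is bounded on all finitely supported vectors. By (c), any fixed number of steps depends only on the coefficients above some positive level. The approximation used in Lemma 2.2 therefore extends the bound to $X$. $\square$

## 3. The critical parameter

We say that the system has *bounded $\sigma$-cuts* if there is $L$ such that, for all $x$ and $t$, some $(\sigma,t)$-cut $S$ of $x$ satisfies $\|P_Sx\|\le L\|x\|$. For $\sigma=1$ this is equivalent to QG, since ties can be broken by small perturbations.

Berasategui and Berná [2, Lemma 3.7] used a perturbation of the vector to lower the parameter in an estimate valid for all weak greedy sets. We use a related perturbation to raise it. Only one unspecified cut is known to be good here, so the perturbation has to be combined with an extremal choice.

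**Proposition 3.1.** *Suppose that $K=\kappa(\tau)<\infty$, that $\tau<\sigma\le1$, and that $K(1-\tau/\sigma)<1$. Then the system has bounded $\sigma$-cuts.*

*Proof.* Put $\theta=\tau/\sigma$, and fix $x$ and $t$. Let $\mathcal Y$ consist of the vectors $y$ such that:

- $\operatorname{supp}y$ is a $(\sigma,t)$-cut of $x$;
- $y_i/x_i\in[\theta,1]$ for $i\in\operatorname{supp}y$;
- $y_i=x_i$ whenever $|x_i|>t$.

This set is nonempty and compact. Choose $y\in\mathcal Y$ of least norm, and put $w=\theta x+(1-\theta)y$.

We have $w_i/x_i\in[\theta,1]$ on the support of $x$. Moreover, $w_i=x_i$ if $|x_i|>t$, and $w_i=\theta x_i$ if $|x_i|\le\sigma t$. Consequently

$$\{i:|w_i|>t\}=\{i:|x_i|>t\},\qquad \{i:|w_i|>\tau t\}=\{i:|x_i|>\sigma t\}.$$

Thus the projection of $w$ onto any of its $(\tau,t)$-cuts belongs to $\mathcal Y$. By minimality and Lemma 2.2,

$$\|y\|\le K\|w\|\le K\theta\|x\|+K(1-\theta)\|y\|.$$

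Hence $\|y\|\le L_0\|x\|$, where $L_0=K\theta/(1-K(1-\theta))$.

Let $S=\operatorname{supp}y$. Then $c(S)\le L_0\|x\|/(\tau t)$ and $\|x-y\|_\infty\le t$. Since $P_Sx=y+P_S(x-y)$, Lemma 2.3 completes the proof. $\square$

**Lemma 3.2.** *Suppose that $\kappa(\tau)<\infty$ for some $\tau$ and that the system has bounded $\sigma$-cuts. If $0<\sigma'<\sigma$, then there is $C$ such that every $x\in X$ has a $\sigma'$-branch with partial sums of norm at most $C\|x\|$.*

*Proof.* Let $x\ne0$, $\rho=\sigma'/\sigma$ and $t_k=\rho^k\|x\|_\infty$. For $k\ge1$ choose a $(\sigma,t_k)$-cut $S_k$ with $\|P_{S_k}x\|\le L\|x\|$. Put

$$U_0=\emptyset,\qquad U_k=S_1\cup\dots\cup S_k,\qquad D_k=U_k\setminus U_{k-1}.$$

The coefficients in $D_k$ have modulus greater than $\sigma't_{k-1}$, and those outside $U_{k-1}$ have modulus at most $t_{k-1}$. So every enumeration which exhausts $D_1,D_2,\dots$ in turn is a $\sigma'$-branch.

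Choose $n\ge1$ with $\rho^n\le\sigma$. Then $S_j\subseteq S_k$ for $j\le k-n$. Therefore

$$x-P_{U_k}x=(I-P_E)(x-P_{S_k}x),$$

where $E$ is the union of the sets $S_j$ with $k-n<j\le k$. These sets have cost at most $L\|x\|/(\sigma t_k)$, and $\|x-P_{S_k}x\|_\infty\le t_k$. Lemma 2.3 gives $\|P_{U_k}x\|\le C_1\|x\|$, with $C_1$ independent of $x$ and $k$.

Finally, order each $D_k$ along a $\tau$-branch of $P_{D_k}x$ given by Definition 2.1. All partial sums then have norm at most $C_1(1+2\kappa(\tau))\|x\|$. $\square$

**Theorem 3.3.** *Suppose that $(e_i)$ is not QG and that $\kappa(\tau)<\infty$. Then*

$$\tau<\tau_*\qquad\text{and}\qquad\kappa(\tau)\ge\frac{\tau_*}{\tau_*-\tau}. \tag{1}$$

*In particular, every bounded $\tau$-algorithm for such a system has constant at least $\tau_*/(\tau_*-\tau)$.*

*Proof.* Put $K=\kappa(\tau)$. If $K(1-\tau)<1$, then Proposition 3.1 with $\sigma=1$ shows that the system is QG. So $K\ge1/(1-\tau)$, and the number $\sigma_0=\tau K/(K-1)$ lies in $(\tau,1]$.

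Proposition 3.1 applies to every $\sigma\in(\tau,\sigma_0)$. By Lemma 3.2, $\kappa(\sigma')<\infty$ for all $\sigma'<\sigma_0$. Thus $\tau_*\ge\tau K/(K-1)$, which gives (1). $\square$

**Corollary 3.4.** *Let $0<\tau<1$. Every $x\in X$ has a $\tau$-branch with bounded partial sums if and only if $\tau<\tau_*$.*

*Proof.* Necessity follows from Proposition 2.4 and Theorem 3.3, and is trivial for QG systems. For sufficiency, apply Lemmas 2.2 and 3.2 with some $\sigma\in(\tau,\tau_*)$. $\square$

For example, the summing basis has $\tau_*=0$, by [2, Example 4.1]. To show that (1) is sharp we use a weighted form of the standard construction of a conditional basis by pairing two unconditional ones (cf. [1]).

**Theorem 3.5.** *Let $0<s\le1$ and $0<\varepsilon\le1$. There is a normalized Schauder basis which is not QG, has $\tau_*=s$, and is $BQG(\tau)$ with constant $s/(s-\tau)+\varepsilon$ for every $\tau<s$.*

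*Proof.* Put $d_n(x)=|x_{2n}-sx_{2n-1}|$. Let $X_{s,\varepsilon}$ be the space of those $x\in c_0$ for which

$$\|x\|=\max\Big\{\|x\|_\infty,\ \varepsilon\sum_nd_n(x)\Big\}<\infty.$$

The unit vectors form a normalized Schauder basis. We call $2n-1$ and $2n$ *partners*.

Fix $\tau<s$. Given a residual $r$, select the partner of $m(r)$ if it belongs to the window, and select $m(r)$ otherwise. This is a $\tau$-algorithm. In the first case, the following step selects $m(r)$.

Let $y$ be an approximant of $x$. A pair which is untouched or wholly selected has $d_n(y)\le d_n(x)$. With at most one exception, every other pair consists of a selected index $i$ and an unselected index $j$ with $|x_j|<\tau|x_i|$. If $i$ is odd, then

$$d_n(y)=s|x_i|,\qquad d_n(x)\ge(s-\tau)|x_i|.$$

If $i$ is even, then

$$d_n(y)=|x_i|,\qquad d_n(x)\ge(1-s\tau)|x_i|\ge(1-\tau/s)|x_i|.$$

The exceptional pair has $d_n(y)\le\|x\|_\infty$. Hence $\|y\|\le\big(s/(s-\tau)+\varepsilon\big)\|x\|$.

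The vector $\sum_{n\le N}(e_{2n-1}+se_{2n})$ has norm one. Its projection onto the odd indices is a greedy approximant of norm at least $\varepsilon sN$, so the basis is not QG. If $\tau>s$, this projection is a partial sum of every $\tau$-branch. Thus $\tau_*=s$. $\square$

For $R\ge1$, consider the condition that there is $C$ with

$$\max_\pm\Big\|\sum_{i\in A}\pm e_i\Big\|\le C\Big\|\sum_{i\in A}a_ie_i\Big\|\qquad(A\text{ finite},\ 1\le|a_i|\le R). \tag{2}$$

For $R=\tau^{-2}$ this is property $P(\tau)$ of [5].

**Proposition 3.6.** *Let $0<\tau<1$. A $BQG(\tau)$ system satisfying (2) with $R=1/\tau$ is QG. This is false for every $R\in[1,1/\tau)$.*

*Proof.* By Corollary 3.4 we may choose $\sigma\in(\tau,\tau_*)$. Put $\rho=\tau/\sigma$, and choose $n$ with $\rho^n\le\sigma$. Fix $x$ and $t$, and let $B=\{i:|x_i|>t\}$. For $0\le k\le n$, take a $(\sigma,\rho^{-k}t)$-cut $S_k$ from Lemma 2.2. Then $S_n\subseteq B\subseteq S_0$, so the sets $D_k=S_k\setminus S_{k+1}$, $k<n$, cover $S_0\setminus B$.

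Lemma 2.3, applied to $P_{S_k}(x-P_{S_{k+1}}x)$, gives $\|P_{D_k}x\|\le C_1\|x\|$. The moduli of the coefficients in $D_k$ differ by a factor of at most $1/(\sigma\rho)=1/\tau$. By (2) and convexity, $\|P_Ex\|\le C_2\|x\|$ for all $E\subseteq D_k$. Therefore $\|P_Bx\|\le(\kappa(\sigma)+nC_2)\|x\|$, and the system is QG.

If $R<1/\tau$, choose $s\in(\tau,1/R)$ and consider $X_{s,1}$. Each pair meeting $A$ contributes at least $\min\{s,1-sR\}$ to the sum defining the norm on the right of (2). The left side is at most $|A|$, so (2) holds. By Theorem 3.5, this basis is $BQG(\tau)$ but not QG. $\square$

## 4. Biased Haar systems

Fix $0<p\le1/2$ and put $q=1-p$. Starting from $[0,1)$, divide each interval $I$ into a left child $I^-$ of length $p|I|$ and a right child $I^+$ of length $q|I|$. Put

$$u_I=\chi_I/|I|,\qquad h_I=\tfrac12(u_{I^-}-u_{I^+}).$$

The constant function $1$ and the functions $h_I$, listed by generations, form a normalized monotone basis $\mathcal H_p$ of $L_1[0,1]$. The classical system is $\mathcal H_{1/2}$.

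Given $f\in L_1$, write $\mu_I=\int_If$ and $\nu(E)=\int_E|f|$. The coefficient of $h_I$ is $f_I=2q\mu_{I^-}-2p\mu_{I^+}$. Thus $|f_I|\le2\nu(I)$, and

$$f_Ih_I=\mu_{I^-}u_{I^-}+\mu_{I^+}u_{I^+}-\mu_Iu_I. \tag{3}$$

The following algorithm is Gogyan's rule of climbing the tree ([7]; see [5, Example 3.2]), with thresholds that depend on the direction of each step.

**Proposition 4.1.** *Let $0<\tau<p/q$ and $\eta=\frac12\min\{\tau,\,p-\tau q\}$. Then $\mathcal H_p$ is $BQG(\tau)$ with constant $2+24/(p\eta)$.*

*Proof.* Put $\rho=\tau q/p<1$. Let $r\ne0$ and $T=\|r\|_\infty$. If the coefficient of the constant function has modulus $T$, select it. Otherwise call the first interval $I$ with $|r_I|=T$ the *leader*.

For $J\supsetneq I$, put $w_J=2q$ if $I\subseteq J^-$, and $w_J=-2p$ if $I\subseteq J^+$. Say that $J$ is *accepted* if

$$|r_J|\ge\rho T|w_J|/(2q).$$

Climb from $I$ through its ancestors for as long as they are accepted, and select the last interval reached, which may be $I$. All thresholds are at least $\tau T$, so this is a $\tau$-algorithm. The subsequent steps descend along the same path until $I$ is deleted. We call this sequence of steps a *run*.

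Fix $f$ and a nonzero residual $r$. Let $t=\|r\|_\infty$, and let $\mathcal R$ be the set of intervals deleted so far. Every leader so far has had a coefficient of modulus at least $t$. Also $|f_I|\ge\tau t$ on $\mathcal R$, and $|f_I|\le t$ off $\mathcal R$. Put

$$\delta=\eta t,\qquad N=\|f\|/\delta,\qquad \mathcal T=\{I:\nu(I)\ge\delta\}.$$

Then $\mathcal T$ is a finite tree containing $\mathcal R$.

*Decomposition of the tree.* Mark the leaves of $\mathcal T$ and the intervals with two children in $\mathcal T$. There are at most $2N$ of these. Every other $I\in\mathcal T$ has exactly one child outside $\mathcal T$, whose $\nu$-measure we call the *loss* at $I$. These children are disjoint, so the losses add up to at most $\|f\|$.

Walk down each maximal unmarked chain, adding the losses. Whenever the total is at least $\delta$, mark the current interval and start again from zero. This adds at most $N$ marks. Each remaining maximal unmarked chain ends just above a marked interval. Thus $\mathcal T$ consists of at most $3N$ marked intervals and at most $3N$ unmarked chains.

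Let $\Gamma=\{I_1\supset\dots\supset I_n\}$ be one of these chains, and let $I_{n+1}$ be the child of $I_n$ in $\mathcal T$. Then $\nu(I_1\setminus I_{n+1})<\delta$. Put $\mu=\mu_{I_{n+1}}$, and let $w_k$ be $2q$ or $-2p$ according as $I_{k+1}$ is the left or right child of $I_k$. The formula for the coefficients gives

$$|f_{I_k}-w_k\mu|\le2\delta, \tag{4}$$

and telescoping (3) gives

$$\Big\|\sum_{k=a}^bf_{I_k}h_{I_k}\Big\|\le2|\mu|+3\delta\qquad(1\le a\le b\le n). \tag{5}$$

*The surviving part of a chain.* We claim that after each completed run the undeleted members of $\Gamma$ are consecutive. Suppose this is true before a run.

If the leader is $I_l\in\Gamma$, with $T=|f_{I_l}|\ge t$, then $2q|\mu|\ge T-2\delta$ by (4). For $k<l$ it follows that

$$|f_{I_k}|\ge\frac{|w_k|}{2q}(T-2\delta)-2\delta\ge\frac{|w_k|}{2q}\Big(T-\frac{2\delta}p\Big)\ge\frac{|w_k|}{2q}\,\rho T.$$

So all surviving $I_k$ with $k<l$ are accepted, and the run deletes an initial part of the surviving block.

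If the run meets $\Gamma$ but its leader is not in $\Gamma$, then the leader is contained in $I_{n+1}$, because it belongs to $\mathcal T$. In this case the run deletes a final part of $\Gamma$. The claim follows.

An unfinished run can split the surviving block once. Hence $\Gamma\setminus\mathcal R$ consists of at most two blocks. If it is nonempty, (4) gives $2p|\mu|\le t+2\delta\le2t$, and (5) yields $\|P_{\Gamma\setminus\mathcal R}f\|\le7t/p$. Summing over the chains and the marked intervals, we obtain

$$\|P_{\mathcal T\setminus\mathcal R}f\|\le3N\Big(\frac{7t}p+t\Big)\le\frac{24}{p\eta}\|f\|.$$

By (3), $\mu_{[0,1)}+P_{\mathcal T}f$ is a conditional expectation of $f$. The approximant is obtained from it by subtracting $P_{\mathcal T\setminus\mathcal R}f$ and possibly the constant term. This proves the estimate. $\square$

**Theorem 4.2.** *Let $0<p\le1/2$, $s=p/q$ and $0<\tau<1$. The system $\mathcal H_p$ has $\tau_*=s$, and it is $BQG(\tau)$ if and only if $\tau<s$. In that case the infimum $K_p(\tau)$ of the constants of all bounded $\tau$-algorithms satisfies*

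$$\frac{s}{s-\tau}\le K_p(\tau)\le\frac{C_p}{s-\tau},$$

*where $C_p$ depends only on $p$. If $s\le\tau<1$, there is $f\in L_1[0,1]$ all of whose $\tau$-branches have unbounded partial sums.*

*Proof.* Proposition 4.1 gives $\tau_*\ge s$ and the upper estimate. For $\tau<s/2$ we use the algorithm with parameter $s/2$.

Put $I_0=[0,1)$, $I_{2j+1}=I_{2j}^-$ and $I_{2j+2}=I_{2j+1}^+$. The function

$$f=u_{I_{2n}}-u_{I_0}=\sum_{j<n}\big(2q\,h_{I_{2j}}-2p\,h_{I_{2j+1}}\big)$$

has norm at most $2$. One of its greedy approximants is

$$g=\sum_{j<n}2q\,h_{I_{2j}}=\sum_{j<n}(u_{I_{2j+1}}-u_{I_{2j}}).$$

On $I_{2j}^+$ the terms preceding the $j$th add up to at most $q/|I_{2j}|$, and those following it vanish. So $g\le-p/|I_{2j}|$ there, and

$$\|g\|\ge pqn. \tag{6}$$

Thus $\mathcal H_p$ is not QG. If $\tau>s$, then $g$ is a partial sum of every $\tau$-branch of $f$. Hence $\tau_*=s$. The other assertions follow from Theorem 3.3 and Corollary 3.4. $\square$

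## 5. Divergence

By [5, Proposition 3.6], a bounded algorithm converges if it satisfies a hypothesis (H2). This hypothesis requires that two vectors differing in finitely many coordinates have a common residual. We show that it cannot be omitted.

**Theorem 5.1.** *For every $0<\tau<1$, the classical normalized Haar basis of $L_1[0,1]$ admits a bounded $\tau$-algorithm which is not convergent.*

*Proof.* For $k\ge1$, let $J_k=[2^{-k},2^{1-k})$, and let $\mathcal N_k$ be the set of dyadic intervals contained in $J_k$. Let $\mathcal N_0$ consist of all other indices. The coordinate projection $Q_0$ onto $\mathcal N_0$ is the conditional expectation for the partition $(J_k)$. The projection onto $\mathcal N_k$ is $Q_kf=(f-Q_0f)\chi_{J_k}$. Therefore

$$\|f\|\le\sum_{k\ge0}\|Q_kf\|\le3\|f\|. \tag{7}$$

Put $t_k=\tau^k$ and $n_k=\lceil\tau^{-k}\rceil$. Let $B_k$ consist of the first $2n_k$ intervals in the chain $J_k\supset J_k^-\supset J_k^{--}\supset\cdots$. Let $E_k$ consist of every second member of $B_k$, beginning with $J_k$. Write $\mathbf 1_W=\sum_{I\in W}h_I$. Telescoping, the computation leading to (6), and the triangle inequality give respectively

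$$\|\mathbf 1_{B_k}\|\le2,\qquad t_k\|\mathbf 1_{E_k}\|\ge\tfrac14,\qquad t_k\|\mathbf 1_W\|\le4\quad(W\subseteq B_k). \tag{8}$$

Let $G$ be a bounded $\tau$-algorithm with constant $K$, given by [7] or Proposition 4.1. If the coefficients of $g$ have modulus $T$ on $W$ and modulus less than $\tau T$ elsewhere, then $G$ selects $W$ first, so

$$\|P_Wg\|\le K\|g\|. \tag{9}$$

*The algorithm.* For $k\ge1$, call $r$ *$k$-special with scale $\lambda\ne0$* if its projection onto its window is

$$\lambda\big(t_k\mathbf 1_{E_k}+t_{k+1}\mathbf 1_W\big),\qquad E_{k+1}\subsetneq W\subseteq B_{k+1}.$$

For such $r$, select the first member of $W\setminus E_{k+1}$.

For any other $r\ne0$, take the least $k\ge0$ with $\|Q_kr\|_\infty=\|r\|_\infty$. Select $J_k$ if $k\ge1$ and $|r_{J_k}|=\|r\|_\infty$, and select $G(Q_kr)$ otherwise. We call this an *ordinary step in $\mathcal N_k$*. Conditions (a)–(c) are satisfied.

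A succession of ordinary steps in $\mathcal N_k$ acts on $Q_kr$ by steps of $G$, interrupted at most once by the deletion of $J_k$. It therefore multiplies $\|Q_kr\|$ by at most $C_0=2(K+1)^2$.

Suppose that a $k$-special residual occurs. The algorithm first deletes $W\setminus E_{k+1}$. It then makes $n_k$ ordinary steps which delete exactly $E_k$, because no new index enters the window until $E_k$ is exhausted. We call all these steps together *episode $k$*.

*Failure of convergence.* By (8), the series

$$f^k=t_k\mathbf 1_{E_k}+\sum_{j>k}t_j\mathbf 1_{B_j}$$

converges in $L_1$, and $\|f^k\|\ge1/4$. The function $f^k$ is $k$-special, and episode $k$ turns it into $f^{k+1}$. So the residuals of $f^1$ do not tend to zero.

*Boundedness.* Fix $f$. Since episode $k$ deletes $E_k$, it occurs at most once and cannot precede episode $k-1$. Denote its scale by $\lambda_k$. The only steps in $\mathcal N_k$ which are not ordinary belong to episode $k-1$.

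Suppose that episode $k$ occurs and episode $k-1$ does not. Applying (8) and (9) to $Q_kr$ at the start of episode $k$ gives

$$|\lambda_k|\le4KC_0\|Q_kf\|. \tag{10}$$

Suppose instead that both occur. Then $\lambda_k=\lambda_{k-1}$, since both equal $f_{J_k}/t_k$. After episode $k-1$, the coefficient at $J_k$ is a largest one in $\mathcal N_k$. The next ordinary step in $\mathcal N_k$ would delete it and make episode $k$ impossible. So no step is made in $\mathcal N_k$ between the two episodes.

Let $g$ be the value of $Q_kr$ at the start of episode $k-1$. Its coefficients equal $\lambda_kt_k$ on a set $W\supseteq E_k$. Its other coefficients are still present at the start of episode $k$, so their moduli are less than $\tau|\lambda_k|t_k$. At the end of episode $k$ we have $Q_kr=g-P_Wg$, and (9) gives

$$\|Q_kr\|\le(K+1)C_0\|Q_kf\|. \tag{11}$$

Now consider any residual $r$. Call $k$ *active* if episode $k-1$ has begun and episode $k$ has not been completed. By (8) and (11),

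$$\|Q_kr\|\le(K+1)C_0^2\|Q_kf\|+\begin{cases}4C_0|\lambda_{k-1}|&\text{if $k$ is active},\\0&\text{otherwise}.\end{cases}$$

Divide the indices of the episodes which occur into maximal intervals of integers. On each interval the scale is constant, and it is bounded by (10) applied to the first index. The episodes of one interval occur in increasing order, so at any moment they account for at most two active indices. Summing over $k$ and using (7), we get

$$\|r\|\le3(33K+1)C_0^2\|f\|.\qquad\square$$

## 6. Convergence

In the last example the algorithm passes an error from each level to the next. We now construct, for a general system, an algorithm which makes such errors decay. The difficulty comes from condition (c): the algorithm can consult neither the coefficients it has deleted nor those below its window.

**Theorem 6.1.** *If $0<\tau<\tau_*^2$, then there is a $\tau$-algorithm which is bounded and convergent.*

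*Proof.* Choose $\sigma<\tau_*$ and $\rho\in(0,1)$ with $\tau\le\sigma^2\rho^2$, and then choose $n$ with $\rho^n\le\sigma$. Put $K=\kappa(\sigma)$. A *good cut at level $t$* will mean a $(\sigma,t)$-cut satisfying the estimates of Lemma 2.2. The number $\Lambda\ge1$ will be fixed at the end. The constant $C\ge1$ below depends only on $K,\sigma,\rho,\tau$ and $n$.

*The algorithm.* Let $r\ne0$, $T=\|r\|_\infty$, $V=\mathcal A^\tau(r)$ and $m=m(r)$. Call $F$ *admissible* if

$$\{i\in V:|r_i|\le\sigma\rho^2T\}\subseteq F\subseteq\{i\in V:|r_i|\le\rho^2T\}.$$

For an integer $j$ with $|j|\le n$, let $\varphi_j(F)$ be the infimum of $\|y\|$ over all $y\in X$ such that

$$y_i=r_i\quad(i\in F),\qquad |y_i|<\tau T\ \text{ or }\ |y_i|>\rho^jT\quad(i\notin F). \tag{12}$$

Choose an admissible $F$ minimizing

$$\Phi(F)=\max_{|j|\le n}\Lambda^j\varphi_j(F),$$

breaking ties by a fixed enumeration of the finite sets. The set $R=V\setminus F$ contains $m$.

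We next choose an order for deleting $R$. For a finitely supported $u$, let $\beta(u)$ be the minimum, over all orders of deleting its coefficients, of the largest norm encountered, including $\|u\|$. Then

$$\|u\|\le\beta(u)\le(K+1)\|u\|,\qquad \min_{i\in\operatorname{supp}u}\beta(u-u_ie_i)\le\beta(u)\quad(u\ne0).$$

If $R=\{m\}$, select $m$. Otherwise put $u=P_{R\setminus\{m\}}r$, and select the least $i\in R\setminus\{m\}$ minimizing $\beta(u-u_ie_i)$. This defines a $\tau$-algorithm.

Deleting $i\in R\setminus\{m\}$ changes neither $T$ nor $m$. The new admissible sets are the old ones which omit $i$, and their values of $\Phi$ are unchanged. So the same $F$ is chosen again. Consequently the algorithm proceeds in *stages*, each of which replaces $r$ by $r'=r-P_Rr$. By the properties of $\beta$, all residuals within a stage are bounded by a fixed multiple of $\|r\|+\|r'\|$.

It remains to estimate the residuals $r^0=x,r^1,r^2,\dots$ at the beginnings of the stages, for as long as they are nonzero.

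*Measuring the error.* Put $T_k=\|r^k\|_\infty$, and let $H_k$ be the set of indices deleted before stage $k$. Admissibility gives

$$T_{k+1}\le\rho^2T_k,\qquad |x_i|>\sigma\rho^2T_k\ge\sigma T_{k+1}\quad(i\in H_{k+1}). \tag{13}$$

Choose a $(\sigma,T_k/\sigma)$-cut $Z_k$ of $x$ minimizing $a_k=\|x-P_{Z_k}x\|$. Then $Z_k\subseteq H_k$ and $a_k\le(K+1)\|x\|$.

If there are infinitely many stages, then $a_k\to0$. Indeed, let $z$ be finitely supported. For large $k$, all nonzero coefficients of $x$ and of $x-z$ on $\operatorname{supp}z$ exceed $T_k/\sigma$ in modulus. Removing a $(\sigma,T_k/\sigma)$-cut from $x$ or from $x-z$ then produces the same collection of vectors. Hence $\limsup a_k\le(K+1)\|x-z\|$.

For $t>0$, define

$$\psi_k(t)=\min\big\{\|x-P_Ex\|:\ \{i\in H_k:|x_i|\le t\}\subseteq E\subseteq H_k\big\},$$

and put

$$M_k=\max_{|j|\le n}\Lambda^j\psi_k(\rho^jT_k).$$

The function $\psi_k$ is nondecreasing, and $M_0=\Lambda^n\|x\|$. If $E$ attains $\psi_k(\rho^{-n}T_k)$, then $H_k\setminus E$ is the only $(\sigma,T_k/\sigma)$-cut of $x-P_Ex$. Removing it leaves $r^k$, so

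$$\|r^k\|\le(K+1)\Lambda^nM_k. \tag{14}$$

Fix $k$. Let $T,V,F$ be the objects associated with $r=r^k$, and put $v=x-P_{Z_k}x$. Thus $\|v\|=a_k$, $\|v\|_\infty\le T/\sigma$, and $v$ agrees with $r$ off $H_k$.

*First estimate.* We claim that

$$\Phi(F)\le C(M_k+\Lambda^na_k). \tag{15}$$

Let $S$ be a good cut of $v$ at level $\rho^2T$. Then $F^*=V\setminus S$ is admissible. Fix $j$, and let $E$ attain $\psi_k(\rho^jT)$. Remove from $x-P_Ex$ a good cut at level $T/\sigma$, and call the result $y'$. This cut is contained in $H_k$, and

$$\|y'\|\le(K+1)\psi_k(\rho^jT),\qquad\|y'\|_\infty\le T/\sigma.$$

The vector $y=y'-P_Sy'$ agrees with $r$ on $F^*$. Its other nonzero coefficients lie either in $H_k\setminus E$, where their moduli exceed $\rho^jT$, or outside $H_k\cup V$, where their moduli are less than $\tau T$. So $y$ satisfies (12) for $F^*$. By Lemma 2.3,

$$\varphi_j(F^*)\le\|y\|\le C\big(\psi_k(\rho^jT)+a_k\big).$$

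Since $\Phi(F)\le\Phi(F^*)$, this proves (15).

*Second estimate.* We claim that

$$\psi_{k+1}(\rho^{j+1}T)\le C\big(\varphi_j(F)+a_k\big)\qquad(|j|\le n). \tag{16}$$

Let $y$ satisfy (12), and put $\delta=\min\{\sigma\rho^2-\tau,\ (1-\rho)\rho^n\}>0$. Take a good cut $D$ of $v-y$ at level $\delta T$, and a good cut $S'$ of $v$ at level $\sigma\rho^2T$. Set

$$E=Z_k\cup(D\cap S').$$

If $i\in S'$, then $|v_i|>\sigma^2\rho^2T\ge\tau T$, so $i\in H_k\cup V$. If $i\in D$, then $v_i\ne y_i$, so $i\notin F$. Thus $E\subseteq H_{k+1}$.

Conversely, suppose that $i\in H_{k+1}\setminus Z_k$ and $|x_i|\le\rho^{j+1}T$. Then $v_i=x_i$, and (13) gives $i\in S'$. Each alternative in (12) gives $|v_i-y_i|>\delta T$, so also $i\in D$. Hence $E$ is allowed in the definition of $\psi_{k+1}(\rho^{j+1}T)$. By Lemma 2.3,

$$\|x-P_Ex\|=\|v-P_{D\cap S'}v\|\le C(\|y\|+a_k).$$

Taking the infimum over $y$ proves (16).

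*Conclusion.* For $-n\le j<n$, (13) and (16) give

$$\Lambda^j\psi_{k+1}(\rho^jT_{k+1})\le\Lambda^j\psi_{k+1}(\rho^{j+2}T)\le C\Lambda^{-1}\Phi(F)+C\Lambda^na_k.$$

For $j=n$, (13) shows that no $i\in H_{k+1}$ has $|x_i|\le\rho^nT_{k+1}$. We may therefore take $E=Z_k$, which gives $\psi_{k+1}(\rho^nT_{k+1})\le a_k$.

Now choose $\Lambda=2C^2$ and apply (15). We obtain

$$M_{k+1}\le\tfrac12M_k+C'a_k,$$

with $C'$ independent of $x$ and $k$. Hence $(M_k)$ is bounded by a fixed multiple of $\|x\|$, and it tends to zero unless the algorithm terminates. The theorem follows from (14). $\square$

**Corollary 6.2.** *Let $0<\tau<1$. If every vector has a $\tau$-branch with bounded partial sums, and in particular if the system is $BQG(\tau)$, then there is a bounded and convergent $\tau^2$-algorithm. Consequently, a system is $BQG(\tau)$ for some (respectively, every) $\tau\in(0,1)$ if and only if it admits a convergent $\tau$-algorithm for some (respectively, every) $\tau\in(0,1)$.*

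*Proof.* Corollary 3.4 gives $\tau^2<\tau_*^2$, so Theorem 6.1 applies. The converse implications follow from Proposition 2.4(ii). $\square$

**Remark 6.3.** For $\tau_*\le\tau<1$, no $\tau$-algorithm is bounded or convergent. For $\tau<\tau_*^2$, some $\tau$-algorithm is both. The systems in Theorems 3.5 and 4.2 are $BQG(\tau)$ throughout the remaining range $\tau_*^2\le\tau<\tau_*$. We have not decided whether this holds for every system.
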